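\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
{\bf\textsc{Sharp Stability Conditions for the Upper and Lower Classes of the Maximum Likelihood Estimator in Single Server Queues}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A $GI/G/1$ queue with exponential family interarrival and service densities is observed up to increasing, possibly randomized, stopping times. When the expected sample size is about $t$, the actual size is assumed to miss it by a fraction $\eps(t)$ or more with probability $O(\eps^{1/2}(t))$, where $\eps(t)\downarrow0$ and $t\eps^2(t)\uparrow\infty$. We prove that the maximum likelihood estimator obeys Kolmogorov's integral test under all such stopping rules if and only if $\int^\infty t^{-1}\eps^{1/2}(t)\log\log t\,dt<\infty$. So this condition of Acharya and Singh cannot be weakened. For rules that are stable uniformly near the true parameter, the exact condition has $1/\log\log\log t$ in place of $\log\log t$. For each such $\eps$ we also find the functions that are in the lower class under every rule and, subject to a growth restriction, those that are in the upper class under every rule.
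\end{abstract}

\textbf{Key Words:} $GI/G/1$ queue, Maximum likelihood estimator, Stopping rules, Integral test, Random indices, Law of the iterated logarithm.

\medskip
{\bf AMS 2020 subject classifications} 60K25, 60F15, 62F12, 62L12

\section{Introduction}

The number of observations collected from a queue is usually random. Basawa and Prabhu (1988) handled different stopping rules together by requiring this number to be close to its mean in probability. Acharya (1999) attached a rate $\eps$ to the requirement (Condition C1 below) and obtained a normal approximation of order $\eps^{1/2}$ for the maximum likelihood estimator (MLE). For random sums these two steps go back to Anscombe (1952) and to Landers and Rogge (1976), who also showed that the order $\eps^{1/2}$ is exact. Laws of the iterated logarithm (LIL) with random indices were given by Chow, Teicher, Wei and Yu (1981) and Gut (1985). We know of no earlier result identifying the rate of stability in probability that an integral test needs.

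Call a positive non-decreasing function $h$ tending to infinity a \emph{boundary}. It is in the upper class of a process $Y$ if almost surely (a.s.) $Y(t)\le h(t)$ for all large $t$. It is in the lower class if a.s.\ $Y(t)>h(t)$ for arbitrarily large $t$. We say that $Y$ obeys \emph{Kolmogorov's test} if every boundary is in the upper or lower class according as
$$K(h)=\int^\infty h(t)e^{-h^2(t)/2}\,\frac{dt}t$$
is finite or infinite (Erd\H os (1942), Feller (1943)). We say that $Y$ obeys \emph{Davis's test} (Davis (1969)) if the same is true with $K(h)$ replaced by $\int^\infty t^{-1}(\log\log t)P\{Y(t)>h(t)\}\,dt$.

Acharya and Singh (2020) state both tests for the normalized MLE, in a setting with C1 and an integrability condition C2 on $\eps$. They invoke C2 only for Davis's test, so one might expect it to be dispensable for Kolmogorov's. Their argument for the latter uses a Brownian approximation with error $o((\log\log t)^{1/2})$. That is too coarse to separate boundaries near $(2\log\log t)^{1/2}$, and we do not rely on it.

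This paper determines how far C2 can be relaxed when general stopping rules are allowed. We assume throughout that $\eps(t)\downarrow0$ and $t\eps^2(t)\uparrow\infty$. Theorem \ref{t1} characterizes the boundaries that are in the upper class under all rules satisfying C1, with a growth restriction in the converse part. Theorem \ref{t2} does the same for the lower class, with no such restriction. Theorem \ref{t3} deduces that C2 is necessary and sufficient for each half of Kolmogorov's test, and for Davis's test. Theorem \ref{t4} finds the strictly weaker condition that is exact for Kolmogorov's test when C1 holds uniformly in the parameter. The counterexamples are randomized rules, and those of Theorems \ref{t1} and \ref{t2} are tailored to one parameter value. They exist in every model considered, including $M/M/1$.

\section{The Maximum Likelihood Estimator}

Customers are served in order of arrival, and the first arrives at time $0$. The interarrival times $u_i$ and service times $v_i$ form independent i.i.d.\ sequences with densities
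$$a_1(u)e^{\theta\eta_1(u)-\kappa_1(\theta)}\qquad\text{and}\qquad a_2(v)e^{\phi\eta_2(v)-\kappa_2(\phi)}$$
on $(0,\infty)$. The parameters range over open intervals on which $\kappa_i''>0$, and their true values are $\theta_0,\phi_0$. Let $A(T)$ and $D(T)$ count the arrivals and departures in $(0,T]$.

Let $\hat\theta_m$ solve $\kappa_1'(\theta)=m^{-1}\sum_{i\le m}\eta_1(u_i)$, and give it a fixed value if there is no solution. As in Basawa and Prabhu (1988), the MLE at time $T$ means $\hat\theta_{A(T)}$, which maximizes the likelihood of the completed observations.

A \emph{plan} is a jointly measurable family of finite stopping times $T(t)$ of the queue, defined for $t\ge t_0$ and non-decreasing in $t$. It may use auxiliary random variables independent of the queue. Put $\sigma^2=\kappa_1''(\theta_0)$ and
$$N=N(t)=A(T(t)),\qquad Y(t)=\{\sigma^2EN(t)\}^{1/2}(\hat\theta_{N(t)}-\theta_0).$$
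The quantity in braces is the Fisher information. Upper and lower classes always refer to this $Y$.

Let $\mathcal F_m$ be generated by $u_1,\dots,u_m$, all service times and the auxiliary variables. The event $\{N(t)\le m\}$ says that we stop before the $(m+1)$th arrival, so it lies in $\mathcal F_{m+1}$. Conversely, a non-decreasing family $N(t)$ of randomized stopping times of $(u_i)$ gives a plan: stop at the $N(t)$th arrival. The theorems use nothing else about the queue. They therefore hold also for the MLE of $\phi$, with $D$ in place of $A$, at any traffic intensity.

Fix a function $\eps$ with
\begin{equation}\label{eps}
\eps(t)\downarrow0,\qquad t\eps^2(t)\uparrow\infty .
\end{equation}
Only the monotonicity of $t\eps^2(t)$ is added to what Acharya and Singh ask of $\eps$.

\medskip\noindent\textbf{Condition C1:}
$$EN(t)=t+O(t^{2/3}),\qquad P\Big\{\Big|\frac{N(t)}{EN(t)}-1\Big|\ge\eps(t)\Big\}=O(\eps^{1/2}(t)).$$
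The first relation makes precise that the plan is indexed by its expected sample size. We say that C1 holds \emph{uniformly} if, with one constant $C$, for all $t\ge t_0$ and all $\theta$ near $\theta_0$,
$$|E_\theta N(t)-t|\le C(t^{2/3}+t|\theta-\theta_0|),\qquad P_\theta\Big\{\Big|\frac{N(t)}{E_\theta N(t)}-1\Big|\ge\eps(t)\Big\}\le C\eps^{1/2}(t).$$

\noindent\textbf{Condition C2:} $\displaystyle\int^\infty\eps^{1/2}(t)\log\log t\,\frac{dt}t<\infty$.

\medskip\noindent\textbf{Condition C3:} $\displaystyle\int^\infty\frac{\eps^{1/2}(t)}{\log\log\log t}\,\frac{dt}t<\infty$.

\medskip
Acharya and Singh print the integral in C2 with a finite upper limit; we read their condition as convergence at infinity. Below, integrals without limits are over $[t_0,\infty)$ with $t_0$ large, and $C$ is a constant that may change. Write $\Pb=1-\Phi$ for the normal tail, and define $L,p,q$ by
$$L(t)=\log\log t,\qquad p(t)=\eps^{1/2}(t)=\Pb(q(t)).$$
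Recall that $\Pb(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$ and
\begin{equation}\label{mills}
\Pb(y)\le e^{-(y^2-x^2)/2}\Pb(x),\qquad0\le x\le y .
\end{equation}
Since $t^{1/4}p(t)\uparrow\infty$, it follows that
\begin{equation}\label{q}
0\le q^2(te^x)-q^2(t)\le x/2\quad(x\ge0),\qquad q^2\sim2\log(1/p)=O(\log t).
\end{equation}
Let $B(t)=\{N(t)\notin[te^{-p(t)},te^{p(t)}]\}$. As $\eps+t^{-1/3}=o(p)$, C1 gives $P(B(t))=O(p(t))$. By monotonicity, $N(t)\to\infty$ a.s.

Put $X_i=(\eta_1(u_i)-\kappa_1'(\theta_0))/\sigma$, $S_m=X_1+\dots+X_m$ and $Z_m=\sigma\sqrt m(\hat\theta_m-\theta_0)$. When $|S_m/m|$ is small enough, Taylor's formula gives
\begin{equation}\label{taylor}
\sigma(\hat\theta_m-\theta_0)=S_m/m+O((S_m/m)^2).
\end{equation}
The $X_i$ have mean $0$, variance $1$ and a moment generating function finite near $0$. Cram\'er's theorem and the non-uniform Berry--Esseen bound (Petrov (1975)) state that
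\begin{gather}
P\{S_m>x\sqrt m\}\sim\Pb(x)\quad\text{uniformly for }0\le x\le\log m,\label{cramer}\\
|P\{S_m>x\sqrt m\}-\Pb(x)|\le Cm^{-1/2}(1+|x|)^{-3}.\label{be}
\end{gather}
By Koml\'os, Major and Tusn\'ady (1976), an enlarged probability space carries a Brownian motion $W$ with $S_m-W(m)=O(\log m)$ a.s. Put
$$U(t)=W(t)/\sqrt t,\qquad M(t)=\sqrt t\,\sup_{s\ge t}W(s)/s,\qquad n=\lceil t\rceil .$$
By \eqref{taylor}, C1 and the LIL, a.s.\ as $t\to\infty$,
\begin{gather}
Z_n=S_n/\sqrt n+O(t^{-1/3})=U(t)+O(t^{-1/3}),\label{ZU}\\
Y(t)=(1+O(t^{-1/3}))(t/N)^{1/2}Z_N,\label{YZ}\\
Y(t)=\sqrt t\,\frac{S_N}N+o(t^{-1/4})=\sqrt t\,\frac{W(N)}N+o(t^{-1/4})\quad\text{whenever }N\ge t/2.\label{YW}
\end{gather}

\section{Upper and lower class functions under general stopping rules}

Write $K(h;\Gamma)$ for the integral $K(h)$ restricted to a Borel set $\Gamma$. The first lemma is in substance due to Davis (1969). The next two are local forms of the two halves of the classical test, and the second moment method behind Lemma \ref{l3} is that of Erd\H os (1942).

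\begin{lem}\label{l1}
For a boundary $h$, the integrals $K(h)$ and $\int L\,\Pb(h)\,dt/t$ are both finite or both infinite. If they are finite, then $h^2>L$ eventually.
\end{lem}

\begin{lem}\label{l2}
Let $h$ be a boundary, $K(h;\Gamma)<\infty$ and $c>0$. Put $V(t)=\{s\le t:\int_s^th^2(r)\,dr/r\le1\}$. Then a.s.
$$M(t)+t^{-1/4}\le h(t)-c/h(t)\quad\text{for all large $t$ with }V(t)\subset\Gamma .$$
\end{lem}

\begin{lem}\label{l3}
Let $1\le x_1\le x_2\le\cdots$ and $\log(t_k/t_{k-1})\ge x_k^{-2}$. If $\Sigma_m=\sum_{k\le m}\Pb(x_k)\to\infty$, then $\Sigma_m^{-1}\sum_{k\le m}\one\{U(t_k)>x_k\}\to1$ in probability. In particular, a.s.\ $U(t_k)>x_k$ for infinitely many $k$.
\end{lem}

\begin{lem}\label{l4}
Let the plan satisfy C1.
\begin{enumerate}
\item[(i)] Let $w>0$ be a Borel function with $p=o(w)$ and $\int(p/w)\,dt/t<\infty$. Suppose that $w(s)\le2w(t)$ whenever $s$ is large and $te^{-w(t)}\le s\le t$. Then a.s.\ $N(t)\ge te^{-w(t)/2}$ for all large $t$.
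\item[(ii)] For some $C$, $P\{|Y(t)-S_n/\sqrt n|>Cp^{1/4}(t)\}=O(p(t))$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l5}
Let $u_1,v_1$ have finite variances and let $\eps(t)\ge t^{-2/5}$ eventually. Let $N(t)\ge1$ be randomized stopping times of $(u_i)$ [of $(v_i)$] with $EN=t+o(t\eps)$ and $P\{N\ne n\}=O(p)$. Let $T(t)$ be the $N(t)$th arrival [departure] epoch. Then both $A(T(t))$ and $D(T(t))$ satisfy the probability bound in C1.
\end{lem}

The four theorems are stated for a fixed $\eps$ satisfying \eqref{eps}.

\begin{thm}\label{t1}
For a boundary $h$ put
$$J(h)=\int\frac{p(t)}{q^{-2}(t)+\log^+(h(t)/q(t))}\,\frac{dt}t .$$
If $K(h)+J(h)<\infty$, then $h$ is in the upper class for every plan satisfying C1. If $K(h)+J(h)=\infty$ and $t^{-\gamma}h(t)$ is eventually non-increasing for some $\gamma<1/2$, then $h$ is in the lower class for some plan satisfying C1.
\end{thm}

\begin{thm}\label{t2}
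For a boundary $h$ put $\Gamma_c=\{t:h^2(t)\le q^2(t)-c\}$. If $K(h;\Gamma_c)=\infty$ for every $c>0$, then $h$ is in the lower class for every plan satisfying C1. Otherwise $h$ is in the upper class for some plan satisfying C1.
\end{thm}

\begin{thm}\label{t3}
The following are equivalent, where (b)--(d) are asserted for all plans satisfying C1.
\begin{enumerate}
\item[(a)] C2 holds.
\item[(b)] Every boundary with $K(h)<\infty$ is in the upper class.
\item[(c)] Every boundary with $K(h)=\infty$ is in the lower class.
\item[(d)] $Y$ obeys Davis's test.
\end{enumerate}
\end{thm}

\begin{thm}\label{t4}
If C3 holds, then $Y$ obeys Kolmogorov's test for every plan satisfying C1 uniformly. If C3 fails, then some plan satisfying C1 uniformly has $\limsup_{t\to\infty}Y(t)/\log\log t\ge1$ a.s., so that even the LIL fails.
\end{thm}

\begin{remark}
\begin{enumerate}
\item Every plan constructed below satisfies C1 under each value of $\theta$, not only under $\theta_0$.
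\item Acharya and Singh impose the probability bound on arrivals and departures together. By Lemma \ref{l5}, our plans meet both requirements when the variances are finite and $\eps(t)\ge t^{-2/5}$.
\item The plan used to prove (d)$\Rightarrow$(a) satisfies C1 uniformly. For uniformly stable plans the two tests therefore have different exact conditions: C3 for Kolmogorov's and C2 for Davis's.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Lemma \ref{l1}]
If either integral is finite, so is $\int\Pb(h)\,dt/t$. Monotonicity then gives $\Pb(h(t))=O(1/\log t)$, so $h^2>L$ eventually. The set $\{h^2>3L\}$ contributes a finite amount to both integrals. On $\{L<h^2\le3L\}$ the integrands are comparable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Time inversion and the reflection principle give $P\{M(s)>y\}=2\Pb(y)$ for $y\ge0$. Also $h^2\Pb(h-(c+2)/h)=O(he^{-h^2/2})$. Taking expectations shows that
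\begin{equation}\label{occ}
\int_\Gamma h^2(s)\,\one\{M(s)>h(s)-(c+2)/h(s)\}\,\frac{ds}s<\infty\quad\text{a.s.}
\end{equation}
Suppose that $t$ is large, $V(t)\subset\Gamma$ and $M(t)>h(t)-(c+1)/h(t)$. For $s\in V(t)$ we have $\log(t/s)\le h^{-2}(s)$, so
$$M(s)\ge\sqrt{s/t}\,M(t)>\Big(1-\frac1{2h^2(s)}\Big)\Big(h(s)-\frac{c+1}{h(s)}\Big)\ge h(s)-\frac{c+2}{h(s)}.$$
Thus $V(t)$ contributes $1$ to \eqref{occ}. Since $\inf V(t)\to\infty$, this cannot happen for arbitrarily large $t$. The lemma follows for those $t$ with $h(t)\le t^{1/4}$. For the others it follows from the LIL.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
For $j<k$ put $x=x_j$, $y=x_k$, $d=\log(t_k/t_j)$ and $r=e^{-d/2}$, the correlation of $U(t_j)$ and $U(t_k)$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner. Since $y\ge x$, the covariance of the $j$th and $k$th indicators is
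$$\Phi'(x)\int_0^r\Phi'\Big(\frac{y-zx}{\sqrt{1-z^2}}\Big)\frac{dz}{\sqrt{1-z^2}}\le Cy\,\Pb(x)\int_0^r\frac{e^{-y^2(1-z)/4}}{\sqrt{1-z}}\,dz .$$
If $d\le1$, then $1-r\ge d/4\ge(k-j)/(4y^2)$, and the right side is at most $C\Pb(x)e^{-(k-j)/32}$. If $d>1$, it is at most
$$C\Pb(x)\,rye^{-y^2/16}\le C\Pb(x)\,ry^{-2}\le C\Pb(x)e^{-d/2}\log(t_k/t_{k-1}).$$
Both bounds sum over $k>j$ to at most $C\Pb(x_j)$, the second by comparison with $\int_0^\infty e^{-z/2}dz$. The sum of the first $m$ indicators therefore has variance $O(\Sigma_m)$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
(i) Since $P(B(s))=O(p(s))$, the integral $\int\one_{B(s)}\,ds/(sw(s))$ is a.s.\ finite. Suppose $N(t)<te^{-w(t)/2}$ with $t$ large. Every $s\in[te^{-w(t)/4},t]$ exceeds $N(t)$ and is therefore large. It satisfies
$$N(s)\le N(t)<se^{-w(t)/4}\le se^{-w(s)/8}<se^{-p(s)}.$$
So this interval contributes at least $1/8$ to the integral. That cannot happen for arbitrarily large $t$.

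(ii) We have $ES_m^4\le Cm^2$. By the inequalities of Markov and Doob, outside an event of probability $O(p)$,
$$|N-n|\le3pn,\qquad|S_n|\le p^{-1/4}\sqrt n,\qquad\max_{|m-n|\le3pn}|S_m-S_n|\le p^{1/4}\sqrt n .$$
Then \eqref{taylor} gives $Y(t)=(1+O(p))S_N/\sqrt n+O((pt)^{-1/2})=S_n/\sqrt n+O(p^{1/4})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
Let $e_m=\sum_{i\le m}u_i$, $\nu_m=\sum_{i\le m}v_i$, $\mu=\max(Eu_1,Ev_1)$ and
$$\Delta_m=1+\max_{j\le m}|e_j-jEu_1|+\max_{j\le m}|\nu_j-jEv_1| .$$
The $m$th departure epoch is $d_m=\max_{0\le j<m}(e_j+\nu_m-\nu_j)$, so $|d_m-m\mu|\le C\Delta_m$. At $T=T(t)$ we have $e_A\le T<e_{A+1}$, $d_D\le T<d_{D+1}$ and $D\le A+1$. Hence $|\mu D-AEu_1|\le C\Delta_{A+2}$.

The variable $A+2$ is a randomized stopping time of the pairs $(u_i,v_i)$, with mean $O(t)$. This is clear if $A=N$. If $D=N$, then $A+1=\min\{m\ge N:e_m>d_N\}$ and $d_N-e_N\le\nu_N$. A renewal function grows at most linearly, so $E(A+1-N)\le C(1+E\nu_N)=O(t)$.

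Doob's inequality and Wald's second identity now give $E(\mu D-AEu_1)^2=O(t)$. Thus the count other than $N$ is within $O(\sqrt t)=o(t\eps)$ in $L^2$ of $cN$, for a constant $c>0$, and has mean $ct+o(t\eps)$. It differs from $cN$ by more than $ct\eps/2$ with probability $O(1/(t\eps^2))=O(\eps^{1/2})$. The bound for both counts follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $x=\log^+(h/q)$ and $w=q^{-2}+x$. By \eqref{q} and the monotonicity of $h$,
\begin{equation}\label{w}
w(se^z)\ge w(s)-z/q^2(s)\qquad(z\ge0,\ s\text{ large}).
\end{equation}

\emph{Sufficiency.} By \eqref{w}, Lemma \ref{l4}(i) applies, so $t/N\le e^{w/2}$ eventually. The function $g=\min(h,\sqrt{hq})=he^{-x/2}$ is a boundary. Where $h\ge q$ we have $g^2=q^2e^x$ and
$$ge^{-g^2/2}\le qe^{-q^2/2}e^{-(q^2-1)x/2}\le\frac{Cpq^2}{1+q^2x}=\frac{Cp}w .$$
Elsewhere $g=h$. Hence $K(g)\le K(h)+CJ(h)<\infty$.

For large $t$ with $N\ge t$, Lemma \ref{l2} and \eqref{YW} give $Y(t)\le h(t)$. For large $t$ with $N<t$, Lemma \ref{l2} and \eqref{ZU} give
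$$Z_N\le g(N)-1/g(N)\le g(t)e^{-1/g^2(t)}.$$
Also $g^{-2}\ge q^{-2}e^{-x}\ge(1-x)/q^2$. So, by \eqref{YZ}, once $q\ge2$,
$$\frac{Y(t)}{h(t)}\le\exp\Big\{O(t^{-1/3})+\frac w4-\frac x2-\frac{1-x}{q^2}\Big\}\le\exp\Big\{O(t^{-1/3})-\frac3{4q^2}\Big\}.$$
This is eventually less than $1$, by \eqref{q}.

\emph{The case $K(h)=\infty$.} Starting from a large $t_1$, define
\begin{equation}\label{grid}
h_k=h(t_k),\qquad t_{k+1}=t_k\exp(h_k^{-2}),\qquad x_k=h_k+1/h_k .
\end{equation}
Then $t_k\to\infty$ and
\begin{equation}\label{cell}
K(h;[t_k,t_{k+1}))\le h_k^{-1}e^{-h_k^2/2}\le C\Pb(x_k).
\end{equation}
By Lemma \ref{l3}, $U(t_k)>x_k$ infinitely often. For these $k$ the LIL gives $h_k^2=O(L(t_k))$. By \eqref{YW}, $h$ is in the lower class for the plan $N(t)=\lceil t\rceil$.

\emph{Batch plans.} Let $t_k\uparrow\infty$ be any sequence and $n_k=\lceil t_k\rceil$. Let $G_k$ be an event determined by $u_1,\dots,u_{n_k}$ and auxiliary variables. Take further independent variables $\rho_k$, uniform on $(t_k,t_{k+1})$. For $t_k\le t<t_{k+1}$ put
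\begin{equation}\label{batch}
N(t)=\begin{cases}\lceil t\rceil&\text{off }G_k,\\ n_k&\text{on }G_k\cap\{\rho_k>t\},\\ n_{k+1}&\text{on }G_k\cap\{\rho_k\le t\}.\end{cases}
\end{equation}
These are non-decreasing stopping times. Since $\rho_k$ is uniform, $t\le E_\theta N(t)\le t+1$ for every $\theta$. Thus C1 holds under $\theta$ if $P_\theta(G_k)=O(p(t_{k+1}))$.

\emph{The case $J(h)=\infty$.} Put $\Lambda=8/(1-2\gamma)$, and use \eqref{batch} with
$$w_k=w(t_k),\qquad t_{k+1}=t_ke^{\Lambda w_k},\qquad G_k=\{q(t_{k+1})<S_{n_k}/\sqrt{n_k}\le n_k^{1/4}\}.$$
Here $t_k\to\infty$ because $w\ge q^{-2}$. The growth restriction gives $\log t_{k+1}=O(\log t_k)$, so $P(G_k)=O(p(t_{k+1}))$ by \eqref{q} and \eqref{cramer}. For $\theta\ne\theta_0$ we have $E_\theta X_1\ne0$, and $P_\theta(G_k)$ is exponentially small in $t_k$. So C1 holds under every $\theta$.

By \eqref{w}, $w\ge w_k/2$ on $[t_k,t_{k+1}]$ for large $k$. This interval therefore contributes at most $2\Lambda p(t_k)$ to $J(h)$, and $\sum p(t_k)=\infty$. Apply Lemma \ref{l3} with the levels $q(t_{k+1})+1/q(t_{k+1})$. Together with \eqref{ZU} and the LIL, it shows that a.s.\ infinitely many $G_k$ occur.

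Let $t_k'=\sqrt{t_kt_{k+1}}$. As $P\{\rho_k>t_k'\}\ge1/2$, infinitely many of the events $G_k\cap\{\rho_k>t_k'\}$ occur too. For these $k$,
$$Y(t_k')\ge(1-O(t_k^{-1/3}))e^{\Lambda w_k/4}q(t_k),\qquad h(t_k')\le h(t_k)e^{\gamma\Lambda w_k/2}\le q(t_k)e^{w_k+\gamma\Lambda w_k/2}.$$
Since $\Lambda/4-\gamma\Lambda/2=2$, the ratio $Y(t_k')/h(t_k')$ is at least $(1-O(t_k^{-1/3}))e^{w_k}$. This exceeds $1$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Sufficiency.} Use the grid \eqref{grid}. Fix $c>4$, and retain only those $k$ for which $[t_k,t_{k+1})$ meets $\Gamma_c$. By \eqref{cell}, $\sum\Pb(x_k)=\infty$ over the retained $k$, so Lemma \ref{l3} applies to them. By \eqref{q} they satisfy $x_k^2\le q^2(t_k)-c+4$. Hence \eqref{mills} gives
$$p(t_k)\le e^{-(c-4)/2}\,\Pb(x_k).$$
Let $F_k$ be the event in Lemma \ref{l4}(ii) at $t=t_k$. Then $P(F_k)\le C_0p(t_k)$, where $C_0$ does not depend on $c$.

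We have $p^{1/4}+t^{-1/3}=o(1/q)$ and $h_k\le q(t_k)$. So a.s., for all large retained $k$, the inequality $U(t_k)>x_k$ implies that $F_k$ occurs or $Y(t_k)>h_k$. With sums over the first $m$ retained indices, Lemma \ref{l3} and Markov's inequality yield
$$P\{Y\le h\text{ eventually}\}\le\limsup_{m\to\infty}P\Big\{\sum\one_{F_k}\ge\Sigma_m/2\Big\}\le2C_0e^{-(c-4)/2}.$$
Now let $c\to\infty$.

\emph{Necessity.} Suppose $K(h;\Gamma_c)<\infty$. Put $g=(q^2-c-2)^{1/2}$ and $b(t)=g(t)/\sqrt t$, with $t_0$ so large that $g\ge1$. Then $\Pb(g)=O(p)$, and $b$ is non-increasing by \eqref{q}. We build the plan in three steps.

\emph{Step 1: sampling until the error is small.} The stopping times
$$\tau(t)=\min\{m\ge t:S_m\le b(t)m\}$$
are non-decreasing in $t$. For $m\ge t$, the bound $ES_m^6\le Cm^3$ gives $P\{\tau>m\}\le C(b^2m)^{-3}\le C(t/m)^3$. Hence $E\tau^2=O(t^2)$.

Let $R=S_n-bn$. By \eqref{cramer}, $P\{\tau\ne n\}=P\{R>0\}=O(p)$. Wald's identity gives
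$$bE(\tau-n)=ER^++E[b\tau-S_\tau;R>0].$$
On $\{R>0\}$ we have $0\le b\tau-S_\tau\le b+|X_\tau|$. The last expectation is therefore at most
$$(b+\log^2t)P\{R>0\}+E\tau\cdot E[|X_1|;|X_1|>\log^2t]=O(p\log^2t).$$
Integrating \eqref{be} gives $ER^+=\sqrt t\int_g^\infty\Pb(z)\,dz+O(1)$. Thus
\begin{equation}\label{Etau}
E\tau(t)=t(1+\psi(t))+O\big(\sqrt t(1+p\log^2t)\big),\qquad\psi=\frac1g\int_g^\infty\Pb(z)\,dz .
\end{equation}
The function $\psi$ is continuous, decreases to $0$ and is $O(p)$. By \eqref{eps}, the error term is both $O(t^{2/3})$ and $o(t\eps)$.

\emph{Step 2: restoring the mean.} Take an independent variable $\zeta$ with $P\{\zeta\le t\}=1/(1+2\psi(t))$ for $t\ge t_0$. Put $N_0(t)=\lceil t/2\rceil$ for $t<\zeta$ and $N_0(t)=\tau(t)$ for $t\ge\zeta$. This family is non-decreasing, and $P\{N_0\ne n\}=O(p)$. Since
$$\frac{1+\psi}{1+2\psi}+\frac12\cdot\frac{2\psi}{1+2\psi}=1,$$
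$EN_0(t)$ equals $t$ up to the error in \eqref{Etau}.

\emph{Step 3: other parameter values.} Call $m$ typical if $|S_m|\le m^{3/4}$. Let $N(t)$ be the least $m$ which is either typical and at least $N_0(t)$, or atypical and at least $t$. These are non-decreasing stopping times, and $t/2\le N\le\max(N_0,n)$.

Under $\theta_0$, all $m\ge t/2$ are typical outside an event of probability $O(t^{-2})$, and then $N=N_0$. By the Cauchy--Schwarz inequality, $E|N-N_0|=O(1)$. So C1 holds under $\theta_0$. Moreover a.s.\ $N(t)=\tau(t)$ for all large $t$.

Under $\theta\ne\theta_0$, the probability that $m$ is typical is exponentially small in $m$. It bounds $P_\theta\{N>m\}$ for $m\ge t$, and its sum over $m\ge t/2$ bounds $P_\theta\{N\ne n\}$. So $N$ is finite, $E_\theta N=t+O(1)$, and C1 holds under $\theta$ as well.

It remains to classify $h$. By \eqref{YW}, a.s.\ for all large $t$,
$$Y(t)\le\min\{g(t),M(t)\}+t^{-1/4}.$$
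If $t\notin\Gamma_{c+1}$, then $h^2>g^2+1$, so $h\ge g+1/(3g)\ge g+t^{-1/4}$. If $t\in\Gamma_{c+1}$, then $V(t)\subset[t/e,t]\subset\Gamma_c$ by \eqref{q}, and Lemma \ref{l2} applies. In both cases $Y(t)\le h(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $Q(t)=e+\int_{t_0}^tp(s)q^2(s)\,ds/s$. We first show that C2 is equivalent to $Q(\infty)<\infty$. Separating the cases $p\ge(\log t)^{-2}$ and $p<(\log t)^{-2}$ gives
$$p\log(1/p)\le2pL+2L(\log t)^{-2},$$
so C2 implies $Q(\infty)<\infty$. Conversely, if $Q(\infty)<\infty$, monotonicity gives $p=O(1/\log t)$. Then $q^2\ge L$ eventually, and C2 holds.

\emph{(a) implies (b), (c) and (d).} For every boundary, $J(h)\le Q(\infty)$, so Theorem \ref{t1} gives (b). Off $\Gamma_c$ we have $he^{-h^2/2}=O(pq^2)$. So $K(h)=\infty$ implies $K(h;\Gamma_c)=\infty$, and Theorem \ref{t2} gives (c). By Lemma \ref{l4}(ii) and \eqref{be},
$$\Pb(h+Cp^{1/4})-O(p)\le P\{Y>h\}\le\Pb(h-Cp^{1/4})+O(p).$$
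Where $h\le q+1$, both normal tails are asymptotic to $\Pb(h)$. Where $h>q+1$, they and $\Pb(h)$ are eventually at most $p$. Hence $P\{Y>h\}+p\asymp\Pb(h)+p$. Now (d) follows from C2, Lemma \ref{l1}, (b) and (c).

For the rest of the proof suppose that C2 fails, so that $Q(t)\to\infty$.

\emph{(b) fails.} Take $h^2=q^2+4\log Q$. This is Lipschitz in $\log t$, so $t^{-1/4}h(t)$ is eventually non-increasing. We have $h/q\le(1+4\log Q)^{1/2}$ and $\log(h/q)\le2q^{-2}\log Q$. Hence
$$K(h)\le C\int\frac{(1+4\log Q)^{1/2}}{Q^2}\,dQ<\infty,\qquad J(h)\ge\int\frac{dQ}{1+2\log Q}=\infty .$$
By Theorem \ref{t1}, $h$ is in the lower class for some plan.

\emph{(c) fails.} Take $h=q$. Then $K(h)=\infty$ and $\Gamma_1$ is empty. By Theorem \ref{t2}, $h$ is in the upper class for some plan.

\emph{(d) fails.} Use \eqref{batch} with $t_{k+1}=t_kL^4(t_k)$ and $G_k=\{\xi\le p(t_{k+1})\}$, where $\xi$ is a single auxiliary variable uniform on $(0,1)$. The law of $N$ does not depend on $\theta$, so C1 holds uniformly. Only finitely many $G_k$ occur, so $h=\sqrt{3L}$ is in the upper class by the LIL. For large $k$ and $t_kL^2(t_k)\le t\le t_kL^3(t_k)$, however,
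$$P\{Y(t)>h(t)\}\ge P(G_k)\,P\{\rho_k>t\}\,P\{Z_{n_k}>1\}\ge p(t_{k+1})/10 .$$
Davis's integral is thus at least a constant times $\sum p(t_{k+1})L(t_k)\log L(t_k)$. Up to a constant, the $k$th term bounds $\int_{t_{k+1}}^{t_{k+2}}pL\,dt/t$, so the series diverges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Assume C3. Monotonicity gives $p=O(\log L/\log t)=o(1/L)$. Lemma \ref{l4}(i) with $w=\log L$ gives
\begin{equation}\label{lag}
N(t)\ge t/\sqrt{L(t)}\quad\text{eventually, a.s.}
\end{equation}

We next show that the plan is eventually on schedule whenever $U$ is large. The tool is the local change of measure familiar from the study of superefficiency (Bahadur (1964)). Let $r_{k+1}=r_ke^{1/L_k}$, where $L_k=L(r_k)\sim\log k$. Put
$$m_k=\lfloor r_{k+1}\rfloor+1,\quad z_k=L_k^{1/6},\quad\theta_k=\theta_0+\frac{z_k}{\sigma\sqrt{m_k}},\quad H_k=\{N(r_k)\notin[r_{k-1},r_{k+1}]\}.$$
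Then $H_k\in\mathcal F_{m_k}$, and $H_k\subset B(r_k)$ for large $k$. Since $\theta_k-\theta_0=O(r_k^{-1/3})$, uniformity gives $P_{\theta_k}(H_k)\le Cp(r_k)$. On $\mathcal F_{m_k}$,
$$dP_{\theta_0}/dP_{\theta_k}=\exp\{-z_kS_{m_k}/\sqrt{m_k}+z_k^2/2+o(1)\},$$
with a non-random $o(1)$. Therefore
$$P(H_k\cap\{S_{m_k}\ge z_k\sqrt{m_k}\})\le Cp(r_k)e^{-z_k^2/2}\le\frac{Cp(r_k)}{L_k\log L_k},$$
which is summable by C3. By the reflection principle, the Borel--Cantelli lemma and the LIL, the oscillation of $U$ on $[r_{k-2},r_{k+2}]$ is a.s.\ bounded in $k$. With \eqref{ZU} we conclude that a.s., for all large $k$,
\begin{equation}\label{star}
\max_{r_{k-2}\le s\le r_k}U(s)\ge L_k^{1/5}\quad\Longrightarrow\quad r_{k-1}\le N(r_k)\le r_{k+1}.
\end{equation}

\emph{Upper class.} Let $K(h)<\infty$. Replacing $h$ by $\min(h,\sqrt{3L})$ and using Lemma \ref{l1}, we may assume $L\le h^2\le3L$. Suppose $Y(t)>h(t)$ with $t$ large. By Lemma \ref{l2} and \eqref{YW}, $N<t$. By \eqref{YZ} and \eqref{lag}, $Z_N\ge L^{1/4}(t)/2$.

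Choose $k$ with $r_{k-2}\le N<r_{k-1}$, so that $L_k\sim L(t)$. Then \eqref{star} gives $N(r_k)\ge r_{k-1}>N(t)$, whence $t<r_k$ and $(t/N)^{1/2}\le e^{1/L_{k-2}}$. Lemma \ref{l2} with $c=6$ now yields
$$Y(t)\le\Big(1+\frac2{L(t)}\Big)Z_N\le\Big(1+\frac6{h^2(t)}\Big)\Big(h(t)-\frac6{h(t)}\Big)<h(t),$$
a contradiction.

\emph{Lower class.} Let $K(h)=\infty$. Then $K(\max(h,\sqrt L))=\infty$ too, since otherwise Lemma \ref{l1} would make the maximum eventually equal to $h$. So we may assume $h^2\ge L$. Put $h_k=h(r_k)$ and $x_k=h_k+10/h_k$. By Lemma \ref{l1}, $\sum\Pb(h_k)=\infty$. Hence $\sum\Pb(x_k)$ diverges along the even or the odd integers; restrict $k$ to that class.

By Lemma \ref{l3}, $U(r_{k-1})>x_k$ for infinitely many such $k$. The event
$$\{W(s)-W(r_{k-1})\ge-(r_k/L_k)^{1/2}\ \text{ for all }s\in[r_{k-1},r_{k+1}]\}$$
is independent of the path of $W$ up to $r_{k-1}$, and its probability is bounded away from $0$. By L\'evy's conditional Borel--Cantelli lemma, it occurs together with $U(r_{k-1})>x_k$ infinitely often. For large such $k$, the LIL gives $h_k^2\le3L_k$, and \eqref{star} applies. Hence, with $N=N(r_k)$,
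$$\sqrt{r_k}\,\frac{W(N)}N\ge\Big(1-\frac2{L_k}\Big)x_k-L_k^{-1/2}\ge\Big(1-\frac6{h_k^2}\Big)x_k-\frac2{h_k}\ge h_k+\frac1{h_k}.$$
By \eqref{YW}, $Y(r_k)>h(r_k)$.

\emph{Necessity of C3.} Use \eqref{batch} with $t_{k+1}=t_kL^4(t_k)$ and independent auxiliary events $G_k$ of probabilities $p(t_{k+1})$. Again C1 holds uniformly. The interval $[t_k,t_{k+1}]$ contributes at most $4p(t_k)$ to the integral in C3. So if C3 fails, the set of $k$ for which $G_k$ occurs and $\rho_k>t_kL^2(t_k)$ is a.s.\ infinite. This set is independent of the queue. Conditionally on it, the central limit theorem and the Hewitt--Savage law show that $Z_{n_k}>1$ for infinitely many of its members. For these, $Y(t_kL^2(t_k))\ge(1-o(1))L(t_k)$.
\end{proof}

\section{Example}

For the $M/M/1$ queue, $\eta_1(u)=-u$ and $\kappa_1(\theta)=-\log\theta$, so
$$Y(t)=\sqrt{EN(t)}\,\Big(\frac{N(t)}{\theta_0(u_1+\dots+u_{N(t)})}-1\Big).$$
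Take $\eps(t)=(\log t)^{-2\beta}(\log\log t)^{-2\alpha}$ with $\beta>0$. Then $q^2=2\beta L+(2\alpha-1)\log L+O(1)$ and $dt/t=e^LdL$. ``Every plan'' below means every plan satisfying C1. By Lemma \ref{l5}, the counterexamples are stable for both arrivals and departures.

If $\beta>1$, both tests hold for every plan. If $\beta=1$, then C2 holds exactly when $\alpha>2$, and C3 exactly when $\alpha>1$.

Let $\beta=1$ and $1<\alpha\le2$. For uniformly stable plans, $(2L+a\log L)^{1/2}$ is in the upper class if $a>3$ and in the lower class if $a\le3$, as for a fixed sample size. By Theorem \ref{t2}, it is in the lower class for every plan if and only if $a<2\alpha-1$. For $h^2=2L+L^\delta$ with $0<\delta\le1$, $K(h)$ is finite and $J(h)$ behaves like $\int L^{1-\delta-\alpha}dL$. So this $h$ is in the upper class for every plan if and only if $\delta>2-\alpha$.

Finally, let $0<\beta<1$ and $\alpha=0$. Theorem \ref{t2} shows that every plan satisfies
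$$\limsup_{t\to\infty}\frac{Y(t)}{\sqrt{2\log\log t}}\ge\sqrt\beta\quad\text{a.s.},$$
and that some plan attains equality. By Theorem \ref{t1}, $\exp\{(\log t)^\delta\}$ with $0<\delta<1$ is in the upper class for every plan if and only if $\delta>1-\beta$.

\section*{References}
\begingroup\parindent0pt\parskip4pt
{\bf Acharya, S. K.} (1999). On normal approximation for maximum likelihood estimation from single server queues, {\it Queueing Systems}, {\bf31}, 207--216.

{\bf Acharya, S. K. and Singh, S. K.} (2020). Upper and lower class functions for maximum likelihood estimator for single server queues, arXiv:2002.05949.

{\bf Anscombe, F. J.} (1952). Large-sample theory of sequential estimation, {\it Proc. Cambridge Philos. Soc.}, {\bf48}, 600--607.

{\bf Bahadur, R. R.} (1964). On Fisher's bound for asymptotic variances, {\it Ann. Math. Statist.}, {\bf35}, 1545--1552.

{\bf Basawa, I. V. and Prabhu, N. U.} (1988). Large sample inference from single server queues, {\it Queueing Systems}, {\bf3}, 289--304.

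{\bf Chow, Y. S., Teicher, H., Wei, C. Z. and Yu, K. F.} (1981). Iterated logarithm laws with random subsequences, {\it Z. Wahrsch. Verw. Gebiete}, {\bf57}, 235--251.

{\bf Davis, J. A.} (1969). A characterization of the upper and lower classes in terms of convergence rates, {\it Ann. Math. Statist.}, {\bf40}, 1120--1123.

{\bf Erd\H os, P.} (1942). On the law of the iterated logarithm, {\it Ann. of Math.}, {\bf43}, 419--436.

{\bf Feller, W.} (1943). The general form of the so-called law of the iterated logarithm, {\it Trans. Amer. Math. Soc.}, {\bf54}, 373--402.

{\bf Gut, A.} (1985). On the law of the iterated logarithm for randomly indexed partial sums with two applications, {\it Studia Sci. Math. Hungar.}, {\bf20}, 63--69.

{\bf Koml\'os, J., Major, P. and Tusn\'ady, G.} (1976). An approximation of partial sums of independent RV's, and the sample DF. II, {\it Z. Wahrsch. Verw. Gebiete}, {\bf34}, 33--58.

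{\bf Landers, D. and Rogge, L.} (1976). The exact approximation order in the central-limit-theorem for random summation, {\it Z. Wahrsch. Verw. Gebiete}, {\bf36}, 269--283.

{\bf Petrov, V. V.} (1975). {\it Sums of Independent Random Variables}, Springer, Berlin.

\endgroup
\end{document}
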